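\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}[section]

\newcommand{\op}[1]{\|#1\|_{op}}
\newcommand{\fr}[1]{\|#1\|_F}
\newcommand{\hS}{\widehat S}
\newcommand{\hH}{\widehat H}

\begin{document}

\title{On Short Proofs of Structural Stability Bounds for GNNs:\\GINs and GATs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A structural stability bound controls the effect of edge changes on the
output of a graph neural network. Gany et al.\ recently proved two such
bounds, for Graph Isomorphism Networks (GINs) and single-head GATv1, by
deriving and solving recurrences for the error. We prove both, with the same
hypotheses and constants, by following one scalar that grows by at most a
known factor at each layer. For GINs, this scalar is a potential that combines
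the error with the size of the signal. For GATv1, it is the largest row norm,
and no perturbation analysis of attention is needed. Counting the rows that
can change also gives a stronger GATv1 bound, free of the number of nodes and
of the attention parameters.
\end{abstract}

\section{Introduction and Motivation}

The graph given to a graph neural network (GNN) often has missing or spurious
edges, and one would like to know how far these errors can move the output.
Guarantees of this kind are available for convolutional networks
\cite{gama} and for wider families of architectures \cite{gao}. Gany,
Landrier, Cautis, Lakshmanan and Maniu \cite{gany} obtained explicit bounds
for GINs \cite{xu} and GATv1 \cite{velickovic} that allow any number of edge
additions and deletions.

Their proofs follow a standard plan, also used for perturbations of the
weights \cite{neyshabur,liao}. One bounds the hidden representations,
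estimates the error that a layer inherits and the error that it creates, and
solves the resulting recurrence. For attention networks the middle step is
costly, since the attention coefficients depend on both the graph and the
representations.

We prove each of the two main theorems of \cite{gany} from one inequality of
the form $M_{\ell+1}\le c_\ell M_\ell$. For GINs, we keep the usual
add-and-subtract identity \cite{gama,gany,neyshabur} and merge the three steps
by means of a potential function, a device familiar from amortized analysis
\cite{tarjan}. For GATv1 the saving is much larger, because the error need not
be followed through the layers at all. The two facts we use, a bound on row
norms and the minimum size of an edge flip, both appear in \cite{gany}, where
they are combined to show that the stability bound never beats a diameter
bound. Our observation is that they also prove the stability bound. Finally,
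we strengthen it using the locality of message passing, which is well known
from robustness certificates \cite{zugner,schuchardt}. No result of the cited
papers is assumed in our proofs.

\section{Preliminaries on Graph Neural Networks}

\noindent\textbf{Graphs.} All graphs are simple and undirected, on the nodes
$1,\ldots,N$. We identify a graph with its adjacency matrix
$S\in\{0,1\}^{N\times N}$ and write
$\mathcal N_S^+(i):=\{i\}\cup\{j:S_{ij}=1\}$. A feature matrix $H$ has one row
$H_i$ per node. We use the Frobenius norm $\fr{\cdot}$, the Euclidean operator
norm $\op{\cdot}$, and $\|H\|_{2,\infty}:=\max_i\|H_i\|_2$. Empty sums are $0$
and empty products are $1$. A network with $L\ge1$ layers starts from $H_0=X$,
computes matrices $H_1,\ldots,H_L$, and returns $\Phi(S,X)=H_L$. Row $i$ of
the layer-$\ell$ matrix is written $(H_\ell)_i$.

\begin{definition}[GIN]\label{def:gin}
Layer $\ell\in\{0,\ldots,L-1\}$ of a GIN is
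\[
H_{\ell+1}=\mathrm{MLP}_\ell\bigl(((1+\epsilon_\ell)I_N+S)H_\ell\bigr),
\]
where $\epsilon_\ell\in\mathbb R$. The map $\mathrm{MLP}_\ell$ multiplies on
the right by matrices $W_{\ell,1},\ldots,W_{\ell,K_\ell}$ in turn, without
biases. Each product is followed by an entrywise activation, which may be the
identity.
\end{definition}

\begin{definition}[GATv1]\label{def:gat}
Layer $\ell\in\{0,\ldots,L-1\}$ of a single-head, bias-free GATv1 has a weight
matrix $W^{(\ell)}$, an attention vector $a^{(\ell)}$ and an entrywise
activation $\sigma$. With $Z=H_\ell W^{(\ell)}$, it computes the scores
$e_{ij}=\operatorname{LeakyReLU}\bigl(\langle a^{(\ell)},(Z_i,Z_j)\rangle\bigr)$,
with negative slope in $[0,1]$, and returns
\[
(H_{\ell+1})_i=\sigma\Bigl(\sum_{j\in\mathcal N_S^+(i)}P_{ij}Z_j\Bigr),
\qquad
P_{ij}=\frac{\exp(e_{ij})}{\sum_{k\in\mathcal N_S^+(i)}\exp(e_{ik})}.
\]
\end{definition}

\section{Stability of GNNs -- The main theorems}

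Theorems~\ref{thm:gin} and~\ref{thm:gat} below are Theorems~1 and~2 of
\cite{gany}. After each we describe the idea of our proof and what it removes.
The complete proofs are in the appendix.

\paragraph{Setting.}
One network is run on two arbitrary graphs $S$ and $\hS$, with the same input
$X$ and the same parameters. Its representations are denoted by $H_\ell$ and
$\hH_\ell$, respectively. Every activation fixes $0$ and is $1$-Lipschitz. The
\emph{drift} is
\[
\Delta:=\fr{\Phi(S,X)-\Phi(\hS,X)}.
\]

\paragraph{Informativeness.}
Following \cite{gany}, a bound on $\Delta$ is \emph{informative} if it
strictly improves on a given diameter bound, that is, a bound on the distance
between any two possible outputs.

\subsection{Stability of GINs}

\begin{theorem}[Stability of GINs \cite{gany}]\label{thm:gin}
Let $\Phi$ be as in Definition~\ref{def:gin}, and let $d_{\max}$ be the
largest degree occurring in $S$ or $\hS$. Put
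\[
\lambda_\ell:=\prod_{j=1}^{K_\ell}\op{W_{\ell,j}},
\qquad q_\ell:=|1+\epsilon_\ell|+d_{\max}.
\]
Then
\[
\Delta\le\op{S-\hS}\Bigl(\prod_{\ell=0}^{L-1}\lambda_\ell\Bigr)
\Bigl(\sum_{t=0}^{L-1}\prod_{r\ne t}q_r\Bigr)\fr{X}.
\]
\end{theorem}

The idea is to pay for future errors in advance. With $\delta=\op{S-\hS}$,
layer $t$ creates an error of relative size at most $\delta/q_t$, so we follow
\begin{equation}\label{eq:potential}
M_\ell:=\fr{H_\ell-\hH_\ell}+s_\ell\fr{H_\ell},
\qquad s_\ell:=\sum_{t=\ell}^{L-1}\frac{\delta}{q_t}.
\end{equation}
The triangle inequality gives $M_{\ell+1}\le\lambda_\ell q_\ell M_\ell$, and
chaining these inequalities gives the theorem. The proof in \cite{gany} uses
one induction to bound the hidden representations and another to solve an
inhomogeneous recurrence. The folklore alternative, which changes the graph
one layer at a time, introduces intermediate networks and estimates the layers
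before and after each change separately. The potential replaces these steps,
while the underlying norm estimates stay the same.

\subsection{Stability of GATv1}

\begin{theorem}[Stability of GATv1 \cite{gany}]\label{thm:gat}
Let $\Phi$ be as in Definition~\ref{def:gat}, and now let $d_{\max}$ be the
largest size of a set $\mathcal N_S^+(i)$ or $\mathcal N_{\hS}^+(i)$. Put
\[
w_\ell:=\op{W^{(\ell)}},\qquad
B_\ell:=\|X\|_{2,\infty}\prod_{t<\ell}w_t,\qquad
\gamma_\ell:=\sqrt{2N}\,w_\ell B_\ell,
\]
\[
q_\ell:=w_\ell\Bigl(\sqrt{d_{\max}}
+\sqrt{\tfrac{Nd_{\max}}2}\,B_\ell\|a^{(\ell)}\|_2w_\ell\Bigr).
\]
Then
\begin{equation}\label{eq:gat}
\Delta\le\fr{S-\hS}\sum_{t=0}^{L-1}\gamma_t\prod_{r=t+1}^{L-1}q_r.
\end{equation}
\end{theorem}

Attention takes averages, so on every graph each output row has norm at most
$B_L$. This gives the diameter bound $2\sqrt N B_L$. Since distinct graphs are
at Frobenius distance at least $\sqrt2$, the last term of \eqref{eq:gat}
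already covers it.

The proof in \cite{gany} needs this same row bound. It also needs the operator
norm of the attention matrix, the Lipschitz constant of softmax, the
sensitivity of attention to the features, its sensitivity to the graph, a
one-layer error estimate, and the solution of a recurrence. All six can be
omitted.

The short argument charges all $N$ rows. Charging only those that the
perturbation can reach gives a stronger statement, which is not needed for
Theorem~\ref{thm:gat}.

\begin{proposition}[A local bound for GATv1]\label{prop:local}
In the setting of Theorem~\ref{thm:gat}, let $n$ be the number of nodes within
distance $L-1$, in $S$, of an endpoint of an added or deleted edge. Then
\[
\Delta\le2B_L\sqrt n\le2B_L\,d_{\max}^{(L-1)/2}\,\fr{S-\hS}.
\]
The last expression is at most $\sqrt{2/N}$ times the right-hand side of
\eqref{eq:gat}.
\end{proposition}

If $B_L>0$, the bound $2B_L\sqrt n$ is informative relative to $2\sqrt N B_L$
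exactly when $n<N$. In contrast, \eqref{eq:gat} is never informative for
distinct graphs \cite{gany}.

\section{Examples}

\paragraph{Setup.}
Two examples show how much room is left in the bounds. Both have scalar
features, weights equal to $1$ and identity activations. For GINs, let $N$ be
even, let $S$ be complete, and obtain $\hS$ by deleting a perfect matching.
Take $\epsilon_\ell=0$ and let $X$ be the all-ones vector. For GATv1, let $S$
be any graph with an isolated node $z$, and obtain $\hS$ by joining $z$ to
another node. Take $X_z=1$, $X_i=-1$ for $i\ne z$, and $a^{(\ell)}=(0,\tau)$
with $\tau>0$.

\paragraph{Results.}
The two GIN outputs are $N^LX$ and $(N-1)^LX$, while $\op{S-\hS}=1$ and
$q_\ell=N$. The ratio of the drift to the bound of Theorem~\ref{thm:gin} is
$(N^L-(N-1)^L)/(LN^{L-1})$, which tends to $1$ as $N\to\infty$. At no depth,
therefore, can that bound be improved by a constant factor.

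The GATv1 output on $S$ is $X$, since $X$ is constant on each neighborhood. On
$\hS$, let $\tau\to\infty$. A neighbor whose value tends to $1$ gets a score
tending to $+\infty$, whereas a neighbor of value $-1$ gets a nonpositive
score. By induction, after $\ell$ layers the values within distance $\ell$ of
$z$ in $\hS$ tend to $1$, and all others equal $-1$. Exactly $n$ nodes,
including $z$, lie within distance $L$ of $z$ in $\hS$. Thus
$\Delta\to2\sqrt{n-1}$, against the bound $2\sqrt n$ of
Proposition~\ref{prop:local}.

\section{Conclusion and Future Work}

Each stability theorem of \cite{gany} follows from one inequality per layer.
The GIN bound describes a real accumulation of errors, which a potential
records directly. The GATv1 bound needs only that attention averages and that
graphs are discrete. Adding locality makes it informative whenever some node
is out of reach of the perturbation. Our example suggests that further
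progress should use information that we discard, such as the size of the
scores or the attention masses considered in \cite{gany}.

\appendix

\section{Stability of GIN}

\begin{proof}[Proof of Theorem~\ref{thm:gin}]
If $S=\hS$, then $\Delta=0$. Otherwise $q_\ell\ge d_{\max}\ge1$, so the
potential \eqref{eq:potential} is defined.

The map $\mathrm{MLP}_\ell$ fixes $0$ and is $\lambda_\ell$-Lipschitz in
Frobenius norm, being a composition of maps that fix $0$ and have Lipschitz
constants at most $\op{W_{\ell,j}}$ or $1$. The symmetric matrices
$A=(1+\epsilon_\ell)I_N+S$ and $\widehat A=(1+\epsilon_\ell)I_N+\hS$ have
operator norm at most $q_\ell$, since
$|x^\top Tx|\le\frac12\sum_{i,j}T_{ij}(x_i^2+x_j^2)\le d_{\max}\|x\|_2^2$ for
$T\in\{S,\hS\}$. Writing
$AH_\ell-\widehat A\hH_\ell=\widehat A(H_\ell-\hH_\ell)+(S-\hS)H_\ell$, we get
\begin{align*}
M_{\ell+1}
&\le\lambda_\ell\bigl(\fr{AH_\ell-\widehat A\hH_\ell}
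   +s_{\ell+1}\fr{AH_\ell}\bigr)\\
&\le\lambda_\ell\bigl(q_\ell\fr{H_\ell-\hH_\ell}
   +(\delta+q_\ell s_{\ell+1})\fr{H_\ell}\bigr)
 =\lambda_\ell q_\ell M_\ell.
\end{align*}
Since $s_L=0$ and $H_0=\hH_0=X$,
\[
\Delta=M_L\le M_0\prod_{\ell=0}^{L-1}\lambda_\ell q_\ell
=\delta\,\fr{X}\Bigl(\sum_{t=0}^{L-1}\frac1{q_t}\Bigr)
\prod_{\ell=0}^{L-1}\lambda_\ell q_\ell,
\]
which is the stated bound.
\end{proof}

\paragraph{Remark (Biases).}
The same potential handles the extension to biased MLPs in the appendix of
\cite{gany}. Let $S\ne\hS$, and suppose that a vector $b_{\ell,j}$ is added to
each row after multiplication by $W_{\ell,j}$. The Lipschitz bound
$\lambda_\ell$ still holds. Step $j$ of the MLP takes a row of norm $x$ to one
of norm at most $\op{W_{\ell,j}}x+\|b_{\ell,j}\|_2$, so
\[
\fr{\mathrm{MLP}_\ell(0)}\le\sqrt N\beta_\ell,
\qquad
\beta_\ell:=\sum_j\|b_{\ell,j}\|_2\prod_{k>j}\op{W_{\ell,k}}.
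\]
The calculation above becomes
$M_{\ell+1}\le\lambda_\ell q_\ell M_\ell+s_{\ell+1}\sqrt N\beta_\ell$, whence
\[
\Delta\le s_0\fr{X}\prod_{r=0}^{L-1}\lambda_rq_r
+\sqrt N\sum_{\ell=0}^{L-1}s_{\ell+1}\beta_\ell
\prod_{r=\ell+1}^{L-1}\lambda_rq_r.
\]
This is the biased bound of \cite{gany}, with its terms grouped by
$\beta_\ell$.

\section{Stability of Graph Attention Networks}

\begin{proof}[Proof of Theorem~\ref{thm:gat}]
If $S=\hS$, then $\Delta=0$. Otherwise the two symmetric binary matrices
differ in at least two entries, so $\fr{S-\hS}\ge\sqrt2$.

Each row of $H_{\ell+1}$ is obtained by applying $\sigma$ to a convex
combination of rows of $H_\ell W^{(\ell)}$. Since $|\sigma(x)|\le|x|$, we have
$\|H_{\ell+1}\|_{2,\infty}\le w_\ell\|H_\ell\|_{2,\infty}$. Thus every row of
$H_L$, and likewise of $\hH_L$, has norm at most $B_L$, and
\[
\Delta\le2\sqrt N\,B_L=\sqrt2\,\gamma_{L-1}\le\fr{S-\hS}\,\gamma_{L-1}.
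\]
This is the term $t=L-1$ of \eqref{eq:gat}, and the other terms are
nonnegative.
\end{proof}

\paragraph{Refinement using locality.}
We now restrict the same estimate to the rows that can change.

\begin{proof}[Proof of Proposition~\ref{prop:local}]
Let $D_1$ be the set of endpoints of added or deleted edges, and put
$D_{\ell+1}:=\bigcup_{j\in D_\ell}\mathcal N_S^+(j)$. These sets increase, and
$|D_L|=n$. We claim that $H_\ell$ and $\hH_\ell$ agree on all rows outside
$D_\ell$.

Row $i$ of a layer's output is determined by the neighborhood of $i$ and the
input rows in that neighborhood. A node outside $D_1$ has the same
neighborhood in both graphs, which gives the claim for $\ell=1$. If
$i\notin D_{\ell+1}$, then $i\notin D_1$ and, by symmetry of $S$, the set
$\mathcal N_S^+(i)$ avoids $D_\ell$. This gives the induction step.

Hence $H_L-\hH_L$ has at most $n$ nonzero rows. By the preceding proof each
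has norm at most $2B_L$, so $\Delta\le2B_L\sqrt n$. Each node of $D_1$ indexes
a nonzero row of the integer matrix $S-\hS$, so $|D_1|\le\fr{S-\hS}^2$.
Together with $|D_{\ell+1}|\le d_{\max}|D_\ell|$, this gives
$n\le d_{\max}^{L-1}\fr{S-\hS}^2$ and the second inequality. Finally,
$q_r\ge w_r\sqrt{d_{\max}}$ implies
\[
\gamma_0\prod_{r=1}^{L-1}q_r\ge\sqrt{2N}\,B_L\,d_{\max}^{(L-1)/2},
\]
so the comparison with \eqref{eq:gat} follows from its term $t=0$.
\end{proof}

\end{document}
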